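# Random Forests Can Escape the Curse of Dimensionality Even with Leaf Averaging, Provably

Claude

*Autonomous unpublished manuscript*

## Abstract

A regression tree predicts the average label in each leaf. Tan, Agarwal and Yu (2022) showed that this makes a single honest tree suffer the curse of dimensionality on additive models, wherever its splits are placed. We ask whether leaf averaging imposes the same curse on a *forest* whose splits may be chosen in any way, and we find that the answer changes abruptly with the size of the trees.

Suppose each tree has $k$ leaves and is fit to $a$ of the $n$ samples, and the target is smooth and strictly monotone in each of $d$ variables. Up to logarithms, the critical size is $k=a^{d/(d+2)}$. Below it, the best possible forest has mean absolute error $\Theta(k^{-2/d})$, the square of the $k^{-1/d}$ limit for one tree. Above it, with $a=n/\log^2 n$, a forest can match any estimator up to a constant factor and an additive squared error $O(1/n)$. In particular, it can learn such a linear model at the parametric rate. With trees of unrestricted depth, forests attain the minimax rate for additive models and for Hölder classes of every order.

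The lower bound adapts the shrinkage argument that limits weak-to-strong generalization (Medvedev et al., 2025). The upper bounds change only the splitting rule, and keep uniform subsampling, leaf averages and equal weights.

## 1 Introduction

Galton (1907) reported that the middle of some eight hundred guesses at the weight of an ox was within one percent of the truth. Twenty years earlier he had described another effect: conditional averages regress toward the mean (Galton, 1886). A random forest (Breiman, 2001) is subject to both. It pools many crude guesses, and each guess is a conditional average over a leaf. Pooling cancels errors that point in different directions, but regression toward the mean points the same way in every tree.

For one tree, the cost of leaf averaging is known. Tan, Agarwal and Yu (2022) proved that an honest tree has squared error $\Omega(n^{-2/(d+2)})$ on an additive model with $d$ active variables, although $n^{-2/3}$ is achievable. Their bound holds even for oracle splits, so they attribute the inefficiency to leaf averaging and not to greedy search. Forests can do better. Mondrian forests reach $n^{-4/(d+4)}$ away from the boundary (Mourtada et al., 2020). That rate still deteriorates with $d$, and the methods known to beat it use negative weights or replace the leaf average with something else.

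Is leaf averaging itself the obstacle for forests? How much can be gained by averaging trees, if the splits are chosen as well as possible? Does the answer depend on how deep the trees are?

We study these questions over *all* splitting rules, including label-dependent ones. Our starting point is a result of Medvedev et al. (2025) on weak-to-strong generalization. They observed that a least-squares fit is *shrinking-optimal*, and deduced that a student's error can be at most quadratically smaller than its teacher's. We put a tree in the role of the teacher and the forest in the role of the student. With $k$ leaves and $a$ samples per tree, we show that **no splitting rule gives more than a quadratic improvement while $k\ll a^{d/(d+2)}$** (Corollary 4.2). We also show that **the quadratic improvement is attained throughout this range** (Theorem 3.1).

A tree is shrinking-optimal only on its own sample, so the argument has an error term. This error term turns out to describe something that trees can really do. **Once $k\gg a^{d/(d+2)}$, the limit disappears and a subsampled forest can imitate any estimator** (Theorem 3.2 and Lemma 2.3). For a linear target with nonzero coefficients and $a=\lfloor n/\log^2n\rfloor$, the picture is as follows, where $\ll$ and $\gg$ hide logarithms.

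| Predictor | Leaves per tree | Best mean absolute error |
|---|---|---|
| one tree | any $k$ | $\Omega(k^{-1/d})$ |
| forest | $k\ll n^{d/(d+2)}$ | $\Theta(k^{-2/d})$ |
| forest | $k\gg n^{d/(d+2)}$ | $O(n^{-1/2})$ |

Thus a polylogarithmic increase in tree size takes the error from about $n^{-2/(d+2)}$ to $n^{-1/2}$. The same mechanism shows that **forests of leaf averages can be minimax optimal for additive models and for Hölder classes of every order** (Theorem 3.3).

These upper bounds concern what forests can achieve. The splitting rules are not CART, they consult the whole data set, and we make no claim about their running time.

**Asymptotic Notation.** The dimension $d\ge2$ and the noise level $\sigma>0$ are fixed. Constants $c,C$, and those hidden in $O,\Omega,\Theta$, may depend on $d$, $\sigma$ and the target, but not on $n,a,k$. All statements are for $a$ larger than such a constant. Norms and inner products refer to Lebesgue measure on $[0,1]^d$, and $|B|$ is the volume of $B$.

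## 2 Trees, Leaf Averages, and the Forest Setup

We observe $\mathcal D=\{(X_i,Y_i)\}_{i\le n}$, where the $X_i$ are i.i.d. uniform on $[0,1]^d$ and
$$Y_i=f(X_i)+\varepsilon_i .$$
The target $f$ is bounded, and the $\varepsilon_i\sim N(0,\sigma^2)$ are independent of each other and of the inputs.

**Trees.** A tree draws a uniformly random set $S$ of $a\le n$ observations. A *splitting rule* then partitions the cube into at most $k$ boxes, called leaves, by recursive tests $x_j\le t$. The rule may be any measurable function of $\mathcal D$, $S$ and independent randomness. The tree $T$ predicts on each leaf the average label of the points of $S$ in that leaf.

Following Tan et al. (2022), an empty leaf predicts $0$. Our upper bounds also hold if empty leaves are forbidden (Remark D.1).

**Infinitely Large Forest.** An *$(a,k)$-forest* is $F=\mathbb E[T\mid\mathcal D]$. By Jensen's inequality, lower bounds for $F$ also hold for an average of $M$ independently grown trees. Conversely, the mean squared error of that average exceeds that of $F$ by $\mathbb E\|T-F\|_2^2/M=O(\log n/M)$. Hence $M=n\log n$ trees suffice for all our upper bounds.

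**Best Achievable Error.** Define
$$\mathcal E_1(a,k)=\inf \mathbb E\|F-f\|_1,\qquad \mathcal E_2(a,k)=\inf\mathbb E\|F-f\|_2^2,$$
where the infima are over splitting rules. We locate the critical size for the following targets.

**Model 2.1 (Smooth Monotone Target).** For every $\alpha\in\{0,1\}^d$ we have $\partial^\alpha f\in C^2([0,1]^d)$, and none of $\partial_1f,\dots,\partial_df$ vanishes anywhere.

This includes linear functions with nonzero coefficients, and additive functions whose components are $C^3$ with nonvanishing derivatives. The results above the critical size use mild subsampling.

**Condition 2.2.** $\sqrt n\le a\le n/\log^2n$.

The rules in the definition of $\mathcal E_p$ may depend on $f$ and $\sigma$. The next lemma removes this dependence.

**Lemma 2.3 (Imitation).** *Fix $a,k$, an estimator $\hat g$ and $p\in\{1,2\}$. There is a splitting rule, not depending on $f$ or $\sigma$, whose forest $\hat F$ satisfies*
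$$\|\hat F-f\|_p\le 2\|\hat g-f\|_p+\|F-f\|_p+1/n$$
*for every data set, every $f$ and every $(a,k)$-forest $F$.*

## 3 Quantifying the Power of Forests

For a small constant $c$ and a large constant $C$, let
$$k_-=c\,\Big(\frac a{\log^3a}\Big)^{d/(d+2)},\qquad k_+=C\,a^{d/(d+2)}(\log a)^{6/(d+2)} .$$
These differ by a factor $O(\log^3a)$.

**Theorem 3.1 (Quadratic Improvement Below the Critical Size).** *Under Model 2.1, for all $a\le n$ and $k\le k_-$,*
$$\mathcal E_1(a,k)=\Theta(k^{-2/d}),\qquad \Omega(k^{-4/d})\le\mathcal E_2(a,k)\le O(k^{-3/d}).$$

There is no variance term $k/n$ here, because the splits are used to cancel the label noise. The gap in the squared error comes from a boundary layer in our construction, as it does for Mondrian forests.

**Theorem 3.2 (No Curse Above the Critical Size).** *Under Model 2.1 and Condition 2.2, for all $k\ge k_+$,*
$$\mathcal E_2(a,k)=O\Big(\frac1n+a^{-1-\frac1{d(d+2)}}\Big).$$
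*In particular, $\mathcal E_2(a,k)=O(1/n)$ when $a=\lfloor n/\log^2n\rfloor$.*

Take this $a$, and apply Lemma 2.3 with a linear regression estimate as $\hat g$. The result is a forest that does not know $f$ and has squared error $O(1/n)$ on linear targets with nonzero coefficients. With $k_-$ leaves, every forest has squared error at least $n^{-4/(d+2)}$ on the same targets, up to logarithms.

If the size of the trees is not a concern, monotonicity is unnecessary.

**Theorem 3.3 (Minimax Rates with Leaf Averages).** *Let $a=\lfloor n/\log^2n\rfloor$. For each class below there is a splitting rule whose forest satisfies the stated bound uniformly over the class.*

1. *For a Hölder ball of any order $s>0$: $\ \mathbb E\|F-f\|_2^2=O(n^{-2s/(2s+d)})$.*
2. *For additive functions with components in a Hölder ball of any order $s\ge1$: $\ \mathbb E\|F-f\|_2^2=O(n^{-2s/(2s+1)})$.*

Both rates are minimax optimal among all estimators (Stone, 1982, 1985). The proofs of Lemma 2.3 and of these theorems are in Appendix D.

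## 4 The Limit of Averaging Small Trees

Medvedev et al. (2025) call $T$ *shrinking-optimal* with respect to $f$ if no multiple $\alpha T$ with $0\le\alpha\le1$ is closer to $f$. This is equivalent to $\langle f-T,T\rangle\ge0$, and hence to
$$\langle f-T,f\rangle\ \ge\ \|f-T\|_2^2. \tag{1}$$
The left side is affine in $T$, so it survives averaging. If every tree satisfied (1), the forest would satisfy $\|f\|_2\|f-F\|_2\ge\mathbb E[\|f-T\|_2^2\mid\mathcal D]$. This is a quadratic limit that does not refer to the splits.

An actual tree is a least-squares fit to noisy labels on a partition chosen using those labels. We show that (1) still holds on average, at a cost of about $1/a$ per leaf.

**Theorem 4.1 (General Limitation of Averaging).** *For every bounded $f$ and every $(a,k)$-forest,*
$$\mathbb E\langle f-F,f\rangle\ \ge\ \frac12\,\mathbb E\|f-T\|_2^2-O\Big(\frac{k\log^3a}{a}\Big).$$
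*The same holds if $S$ is drawn with replacement and leaf averages count multiplicities.*

**Corollary 4.2 (Curse of Dimensionality for Every Splitting Rule).** *Let $f\in C^1$, and suppose that all $d$ partial derivatives are nonzero at some point. Then every tree with $k$ leaves has $\|T-f\|_1=\Omega(k^{-1/d})$. If $k\le k_-$, every forest as in Theorem 4.1 has*
$$\mathbb E\|F-f\|_1=\Omega(k^{-2/d}),\qquad \mathbb E\|F-f\|_2^2=\Omega(k^{-4/d}).$$

The hypothesis holds for every additive function with $d$ nonconstant $C^1$ components. The proofs are in Appendix A. Theorem 3.2 shows that the error term in Theorem 4.1 cannot be reduced by any power of $a$.

## 5 How Does a Forest Escape?

This section is informal. Start with a tree whose leaves form a grid of mesh $h=k^{-1/d}$. Its error has three parts.

**Oscillation.** Within each cell the error is a sawtooth of height $h$. Averaging over random shifts of the grid reduces it to order $h^2$ in the interior. This effect is known from purely random forests (Arlot and Genuer, 2014).

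**Noise.** Each cell average has noise of order $(ah^d)^{-1/2}$. Merging two neighboring cells raises the lower one and lowers the higher one by about $h$. By choosing *how often* each pair is merged, the forest can transport label mass across the grid. If the noise is smaller than $h$, it can all be collected into one global constant. This condition is $k\ll a^{d/(d+2)}$.

**Shrinkage.** What remains is a regression toward the mean, of total size $h^2$. Merging only adds to it. However, a threshold can move within the gap between two consecutive sample points without changing any fitted value on the sample. Such a move leaves in-sample shrinking optimality intact, yet it changes the prediction on the gap.

Where leaves hold single points, one move changes the prediction by about $\sigma$ on a volume of about $1/a$. The label noise makes both signs available, and subsampling makes them available at almost every location. A tree with $k$ leaves can afford about $k$ moves, for a total correction of order $k/a$. This overcomes the shrinkage when $k/a\gg k^{-2/d}$, that is, when $k\gg a^{d/(d+2)}$.

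The largest grid whose noise we can cancel is therefore also the smallest whose shrinkage we can undo at comparable cost. This is why the two bounds meet.

## 6 General Setup and Results

We now state the tools behind the upper bounds. A *forest on a box $B$* is defined as in Section 2, except that its trees partition $B$. Put $v=\log^2a/a$ and $\Delta=2^{-13}\sigma/10$.

### 6.1 Steering a Forest by Moving Thresholds

The next two lemmas assume Condition 2.2. Their constants depend on $f$ only through a bound on $\|f\|_\infty$.

**Lemma 6.1 (Steering to a Constant).** *Let $B$ be a box with $|B|\ge v$, and let $t\in\mathbb R$ satisfy $\sup_B|f-t|\le\delta\le\Delta$. There is a forest $F_B$ on $B$ with*
$$\mathbb E\|F_B-t\|_{L^2(B)}^2=O(\delta^2/a+1/n).$$
*Its trees have no empty leaves, unless $B$ contains no point of $S$, in which case $B$ is the only leaf.*

A *corner* of a box $Q$ is a set $R=Q\cap\{x:x_j>t_j\text{ for all }j\}$, possibly all of $Q$. We say that $g$ has *variation at most $V$ on $Q$* if $g=\int\mathbf 1_R\,d\nu(R)$ almost everywhere on $Q$, for a signed measure $\nu$ on corners with total variation $|\nu|\le V$. If $Q$ has sides $\ell_1,\dots,\ell_d$, the fundamental theorem of calculus in each coordinate shows that $g$ has variation at most
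$$\sum_{\alpha\in\{0,1\}^d}\ \sup_Q|\partial^\alpha g|\ \prod_j\ell_j^{\alpha_j}. \tag{2}$$

**Lemma 6.2 (Steering to a Function).** *Let $|Q|\ge v$. Suppose that $g-t$ has variation at most $V$ on $Q$, and that $\sup_Q|f-t|+V\le\delta\le\Delta$. There is a forest $F_Q$ on $Q$, whose trees have at most $d+1$ empty leaves, with*
$$\mathbb E\|F_Q-g\|_{L^2(Q)}^2=O(\delta^2v+1/n).$$

### 6.2 Cancelling Noise by Merging Cells

A *flux* $\phi$ assigns a real number to each edge $(z,z+e_j)$ of the lattice $\{1,\dots,2^J\}^d$. Its divergence is
$$\operatorname{div}\phi(z)=\sum_j\big(\phi_{z,z+e_j}-\phi_{z-e_j,z}\big),$$
where missing edges count as zero.

**Lemma 6.3 (Transporting Noise).** *Let $\eta$ be a function on the lattice with total sum zero. Suppose $|\sum_{z\in R}\eta(z)|\le A\sqrt{\#R}$ for every dyadic subcube $R$. Then $\eta=\operatorname{div}\phi$ for a flux with $\max|\phi|\le8AJ$.*

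### 6.3 The General Construction

**Theorem 6.4.** *Under Model 2.1 there are constants $C_0,h_0>0$ with the following property. Let $h=1/(2^J+1)\le h_0$ satisfy*
$$ah^{d+2}\ge C_0\log^3a. \tag{3}$$

1. *There is an $(a,2^{Jd})$-forest with $\mathbb E\|F-f\|_1=O(h^2)$ and $\mathbb E\|F-f\|_2^2=O(h^3)$.*
2. *Under Condition 2.2, there is an $(a,O(ah^2))$-forest with $\mathbb E\|F-f\|_2^2=O(1/n+h^{2/d}v)$.*

Lemmas 6.1 and 6.2 are proved in Appendix B. Lemma 6.3 and Theorem 6.4 are proved in Appendix C.

## 7 Related Work

**Lower Bounds for Trees and Forests.** Tan, Agarwal and Yu (2022) is the closest work. It optimizes over partitions, for one honest tree, and the single-tree bound in Corollary 4.2 follows its volume argument. Lin and Jeon (2006) bound the error of forests with label-independent splits. For linear signals, Klusowski (2021) treats centered forests, and the preprint *Refit or Average?* (arXiv:2612.48316) treats uniformly random thresholds. Tan, Klusowski and Balasubramanian (2024) prove lower bounds for greedy trees and forests on Boolean features. Each of these forest bounds restricts the splitting rule. Our proof of Theorem 4.1 uses concentration over all boxes, in the spirit of Wager and Walther (2015).

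**Upper Bounds.** Scornet, Biau and Vert (2015) prove consistency of CART forests on additive models, and Klusowski and Tian (2024) give logarithmic rates. Arlot and Genuer (2014) found that averaging can square the bias of purely random trees. Mourtada et al. (2020) obtain minimax rates for Hölder orders $s\le2$. Vu and Watson (2026) obtain dimension-free exponents under a spectral assumption, and note the exponent $2/(d+2)$ for additive models. Higher-order methods include signed combinations of forests (Cattaneo, Klusowski and Underwood, 2023) and local linear fits (Friedberg et al., 2021). To our knowledge, no equally weighted forest of leaf averages was known to be minimax optimal for $s>2$, or for additive models in general dimension.

**Borrowed Ideas.** Shrinking optimality and the resulting quadratic limit are due to Medvedev et al. (2025), who work at the population level with a teacher and a student. The representation (2) is the classical one behind Hardy–Krause variation. The proof of Lemma 6.3 is a dyadic transport argument in the manner of Ajtai, Komlós and Tusnády (1984).

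## 8 Conclusion

Leaf averaging forces the curse of dimensionality on a forest whose trees have fewer than about $a^{d/(d+2)}$ leaves. In that range, averaging can square the error and no more. Beyond it, with mild subsampling, leaf averaging is no obstacle, so any remaining inefficiency is due to the splitting rule.

Several questions remain. We locate the critical size only for monotone targets, with uniform inputs and Gaussian noise. Below it, the exponent of the squared error lies between $3/d$ and $4/d$. Above it, we do not know whether escape is possible with bootstrap samples of size $n$, or how well a rule can do if it sees only its own subsample.

# Appendix

## A Proofs of the Limitation of Averaging

**Proof of Theorem 4.1.** Write $P$ for expectation over $(X,\varepsilon)$ and $P_S$ for the average over $S$, with multiplicities. For a box $B$ and $t\in\mathbb R$, let
$$g_{B,t}=(t-f(X))(\varepsilon-t)\mathbf 1_B(X),\qquad I_{B,t}=\int_B(t-f)^2 .$$
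Let $\tau=C\sqrt{\log a}$. We claim that with probability at least $1-a^{-4}$, all labels in $S$ are at most $\tau$ in absolute value and
$$(P_S-P)g_{B,t}\le\tfrac12I_{B,t}+C\,\frac{\log^3a}a\qquad\text{for all boxes }B\text{ and all }|t|\le\tau. \tag{4}$$

To prove the claim, condition on the multiplicities, which are independent of the data. Some multiplicity reaches $j$ with probability at most $a/j!$, so we may assume that all are at most $C\log a$. Clip $\varepsilon$ to $[-\tau/2,\tau/2]$. By symmetry this does not change $Pg_{B,t}$, and with probability at least $1-a^{-5}$ it changes no point of $S$.

After clipping, $|g_{B,t}|\le4\tau^2$ and $Pg_{B,t}^2\le4\tau^2I_{B,t}$. For fixed $B$ and $t$, Bernstein's inequality gives
$$(P_S-P)g_{B,t}\le C\sqrt{\frac{I_{B,t}\,\tau^2\log^2a}a}+C\,\frac{\tau^2\log^2a}a,$$
with failure probability any prescribed power of $1/a$. A union bound and the AM–GM inequality give (4) whenever $t$ and the endpoints of $B$ are multiples of $1/a$.

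With probability at least $1-a^{-5}$, each slab $\{(i-1)/a\le x_j\le i/a\}$ has $P_S$-mass $O(\log^2a/a)$. Rounding a general $B$ and $t$ then changes each of $P_Sg_{B,t}$, $Pg_{B,t}$ and $I_{B,t}$ by $O(\tau^2\log^2a/a)$. This proves the claim.

Now let $t_B$ be the value of $T$ on its leaf $B$. The residuals in each leaf sum to zero, so $P_S[(Y-T)T]=0$. Pointwise,
$$(Y-T)T=\varepsilon f+\sum_Bg_{B,t_B},$$
and
$$\sum_BPg_{B,t_B}=\langle f-T,T\rangle=\langle f-T,f\rangle-\|f-T\|_2^2 .$$
Summing (4) over the leaves therefore gives
$$\langle f-T,f\rangle-\tfrac12\|f-T\|_2^2+P_S[\varepsilon f]\ \ge\ -Ck\log^3a/a .$$
The left side is always at most $C(1+\max_{i\in S}\varepsilon_i^2)$ in absolute value. By Cauchy–Schwarz, the exceptional event contributes $O(1/a)$ to its expectation. Finally, $\mathbb EP_S[\varepsilon f]=0$ and $\mathbb ET=\mathbb EF$. ∎

**Proof of Corollary 4.2.** Choose a cube $U$ on which all $|\partial_jf|\ge\beta>0$. For a leaf $B$, let $\ell\ge|B\cap U|^{1/d}$ be the longest side of $B\cap U$. Along each segment of $B\cap U$ in that direction, $f$ is monotone with slope at least $\beta$ in absolute value. The mean of $|f-t_B|$ on the segment is therefore at least $\beta\ell/4$. By convexity,
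$$\|T-f\|_2\ge\|T-f\|_1\ge\frac\beta4\sum_B|B\cap U|^{1+1/d}\ge\frac\beta4|U|^{1+1/d}k^{-1/d}.$$
For $k\le k_-$ with $c$ small enough, the first term in Theorem 4.1 is at least twice the second. Hence
$$\|f\|_\infty\,\mathbb E\|F-f\|_1\ge\mathbb E\langle f-F,f\rangle=\Omega(k^{-2/d}).$$
Jensen's inequality gives the bound on the squared error. ∎

## B Proofs of the Steering Lemmas

We use the following fact from Hoeffding (1963, Section 5). Let $Z$ be a symmetric function of the subsample that is sub-Gaussian with parameter $O(1)$. Then $U=\mathbb E[Z\mid\mathcal D]$ satisfies
$$\mathbb P(|U-\mathbb EZ|>x)\le2e^{-cx^2n/a}\qquad\text{for all }x>0. \tag{5}$$
Indeed, $U$ is an average over permutations of means of $\lfloor n/a\rfloor$ independent copies of $Z$, so Jensen's inequality bounds its moment generating function.

**Proof of Lemma 6.1.** Cut $B$ along the first coordinate into $q=\lfloor a|B|\rfloor$ slabs of equal volume $w\in[1/a,2/a]$. Call a slab empty if it contains no point of $S$.

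*The default tree.* Each nonempty slab starts a leaf, and each empty slab joins the leaf on its left. Empty slabs at the left end join the first leaf. If all slabs are empty, $B$ is a single leaf.

Let $Z_j^0$ be the value of this tree on slab $j$. The partition does not depend on the labels, so
$$|\mathbb EZ_j^0-t|\le\delta+|t|e^{-a|B|}\le\delta+1/n. \tag{6}$$
The last step uses $a|B|\ge\log^2a$ and $a\ge\sqrt n$.

*The moves.* For $1<j<q$, let $E_j$ be the event that slab $j$ is empty and that each of its two neighbors holds exactly one point of $S$. For $a\ge12$,
$$\mathbb P(E_j)=a(a-1)w^2(1-3w)^{a-2}\ge2^{-13}.$$
On $E_j$ we may give slab $j$ to the leaf on its right. This changes the prediction on slab $j$ by $Y_{\rm right}-Y_{\rm left}$, the difference of the two neighboring labels, and changes nothing elsewhere. Any set of these moves can be made simultaneously, since the leaves remain intervals of slabs and keep their points.

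Let $Z_j^\pm=(Y_{\rm right}-Y_{\rm left})_\pm\mathbf 1_{E_j}$ be the positive and negative parts of the change. Given the inputs, the label difference is Gaussian with variance $2\sigma^2$ and mean at most $2\Delta$ in absolute value. Therefore
$$\mathbb EZ_j^\pm\ge2^{-13}(\sigma/\sqrt\pi-2\Delta)\ge5\Delta .$$

*Choosing how often to move.* Let $U_j^0$ and $U_j^\pm$ be the conditional expectations of $Z_j^0$ and $Z_j^\pm$ given $\mathcal D$. Suppose we make move $j$ with a chosen probability whenever its change has a chosen sign. The value of the forest on slab $j$ can then be any number in
$$[\,U_j^0-U_j^-,\ U_j^0+U_j^+\,],$$
separately for each $j$.

All the $Z$'s are sub-Gaussian with parameter $O(1)$. By (5) and $n/a\ge\log^2n$, with probability at least $1-n^{-4}$ all the $U$'s lie within $\Delta$ of their means. On this event, $|U_j^0-t|\le3\Delta$ and $U_j^\pm\ge4\Delta$. We then make the forest *equal* to $t$ on slabs $2,\dots,q-1$. Off this event we make no moves, which costs $O(n^{-2})$ by Cauchy–Schwarz.

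By (5) and (6), each of the two end slabs contributes
$$w\,\mathbb E(U_j^0-t)^2=O\big((\delta^2+a/n)/a\big).\qquad∎$$

**Proof of Lemma 6.2.** Write $g-t=\int\mathbf 1_R\,d\nu$. Then $g$ is a mixture of functions $t\pm|\nu|\mathbf 1_R$. A mixture of forests is a forest, so by Jensen's inequality it suffices to treat one such function. Let $R=Q\cap\{x_j>t_j\ \forall j\}$.

If $|R|<v$, replace the function by the constant $t$ on $Q$. Otherwise, start from $Q$ and go through $j=1,\dots,d$. At step $j$, cut off the part of the current box where $x_j\le t_j$, unless that part has volume less than $v$, in which case skip the step. The final box $R'$ contains $R$, and $|R'\setminus R|\le dv$. Replace $R$ by $R'$.

In either case we have changed the function by at most $dV^2v$ in squared norm. The new function is constant on each of at most $d+1$ boxes of a recursive partition. Each box has volume at least $v$, and each constant is within $\delta$ of $f$. Apply Lemma 6.1 on each box. ∎

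## C Proof of the General Construction

**Proof of Lemma 6.3.** First consider a function $\psi$ with sum zero on a lattice cube of side $\ell$. Let $\psi_j$ be its average over the first $j$ coordinates, so that $\psi_0=\psi$ and $\psi_d=0$. The difference $\psi_{j-1}-\psi_j$ sums to zero on every line in direction $j$. Assign its partial sums to the edges of that line. Doing this for every $j$ gives a flux inside the cube with divergence $\psi$, bounded by $2\ell\max|\psi|$.

Now let $\eta_i$ be the average of $\eta$ over dyadic cubes of side $2^i$. Then $\eta_0=\eta$, $\eta_J=0$ and $|\eta_i|\le A2^{-id/2}$. Apply the first step to $\eta_i-\eta_{i+1}$ on each dyadic cube of side $2^{i+1}$. The resulting flux is bounded by $8A\,2^{i(1-d/2)}\le8A$, since $d\ge2$. Sum over $0\le i<J$. ∎

**Proof of Theorem 6.4.** After reflecting coordinates, we may assume that $\partial_jf\ge\beta>0$ for all $j$. Set
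$$m=2^J,\qquad\lambda=\frac1{2d+1},\qquad\kappa=\frac{\lambda\beta}{2^{d+3}} .$$

**Step 1: a random grid.** Draw $u$ uniformly from $[0,1)^d$. Cut coordinate $j$ at the points $(u_j+i)h$ for $i=1,\dots,m-1$. The first interval $I_j^-$ and the last interval $I_j^+$ have lengths in $[h,2h]$, and the others have length $h$. Index the cells by $z\in\{1,\dots,m\}^d$, and let $\Pi_uf$ be the cellwise mean of $f$. Define
$$b_u(x)=\kappa h^2\sum_j\Big(\frac{\mathbf 1\{x_j\in I_j^-\}}{|I_j^-|}-\frac{\mathbf 1\{x_j\in I_j^+\}}{|I_j^+|}\Big),\qquad r=f-\mathbb E_u[\Pi_uf+b_u].$$
The function $r$ is deterministic. We next bound it and its mixed derivatives.

We have $\mathbb E_u\Pi_u=K_1\cdots K_d$, where $K_j$ applies the same one-dimensional averaging operator $K$ to coordinate $j$. In one dimension, the jump of $\Pi_ug$ at a cut is an integral of $g'$ against a nonnegative kernel. The mass of this kernel is the distance between the centers of the two intervals, which is at most $2h$. Each cut is uniform on its own interval of length $h$. Hence $(Kg)'=K'g'$ for a kernel operator $K'$ of norm at most $2$ in the supremum norm. It follows that everywhere
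$$|g-Kg|\le2h\|g'\|_\infty,\qquad|(g-Kg)'|\le3\|g'\|_\infty .$$
On $[2h,1-2h]$, the operator $K$ is convolution with the symmetric triangular density on $[-h,h]$. There,
$$|g-Kg|\le h^2\|g''\|_\infty,\qquad|(g-Kg)'|\le h^2\|g'''\|_\infty .$$
Write $f-\mathbb E_u\Pi_uf=\sum_jr_j$ with $r_j=K_1\cdots K_{j-1}(I-K_j)f$. Operators acting on different coordinates commute, so for all $\alpha\in\{0,1\}^d$,
$$|\partial^\alpha r_j(x)|\le\begin{cases}Ch^2&\text{if }x_j\in[2h,1-2h],\\ Ch^{1-\alpha_j}&\text{otherwise.}\end{cases} \tag{7}$$
Also, $b_u$ is a sum of $2d$ steps of height at most $\kappa h$, and it vanishes on $(2h,1-2h)^d$. In particular,
$$\|r\|_1=O(h^2),\qquad\|r\|_2^2=O(h^3). \tag{8}$$

From now until the end of Step 5, fix $u$ and write $\Pi,b$ for $\Pi_u,b_u$.

**Step 2: blocks.** This step is needed only for part 2. For part 1, set $p\equiv0$ and omit all terms involving blocks.

Let $H=h^{2/d}\ge h$. In each coordinate, put the first two intervals in one group and the last two in another. Divide the remaining intervals into consecutive groups of total length between $H$ and $4H$. A *block* is a product of groups. It is a *boundary block* if one of its factors is an end group, and an *interior block* otherwise.

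There are $O(h^{-2})$ blocks, each of volume between $h^d$ and $4^dh^2$. By (3), $h^d\ge v$. There are $O(h^{-2}H)$ boundary blocks, and their total volume is $O(h)$.

End groups have length at most $3h$, and all other groups lie in $[2h,1-2h]$. By (2), (7) and the form of $b_u$, the function $r$ has variation $O(h^2)$ on interior blocks and $O(h)$ on boundary blocks. Put
$$p_Q=\begin{cases}C_1h^2&\text{on interior blocks},\\ C_1h&\text{on boundary blocks},\end{cases}$$
with $C_1$ so large that $r/p_Q$ has variation at most $\Delta/2$ on $Q$. Let $p=\sum_Qp_Q\mathbf 1_Q$. For $h_0$ small enough,
$$p\le\lambda,\qquad\sum_Qp_Q|Q|=O(h^2),\qquad\sum_Qp_Q^2=O(H). \tag{9}$$

Let $t_Q$ be the value of $f$ at a point of $Q$. By (2), $f-t_Q$ has variation $O(H)$ on $Q$. So does $\Pi f-t_Q$. Indeed, $\Pi$ maps the indicator of a corner to a product of nondecreasing univariate functions with values in $[0,1]$, and such a product has variation at most $1$.

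For $h_0$ small enough, Lemma 6.2 therefore applies to $g_Q=\Pi f+r/p_Q$. It gives a forest $F_Q$ on $Q$, with random tree $T_Q$, such that
$$\mathbb E\|F_Q-g_Q\|_{L^2(Q)}^2=O(v). \tag{10}$$

**Step 3: a good event.** Let $N_R$ be the number of points of $S$ in a set $R$. Let $\bar y$ be the tree whose leaves are the grid cells, with value $\bar y_z$ on cell $z$. Define
$$W_i=(1-p(X_i))\big(\Pi f(X_i)-Y_i\big)+b(X_i),\qquad\zeta_S=-\frac1a\sum_{i\in S}W_i .$$
Since $p$ is constant on cells, $\mathbb E[W_i\mathbf 1_z(X_i)]=\int_zb$ for every cell $z$. In particular $\mathbb EW_i=\int b=0$.

Call the subsample *good* if the following hold for every dyadic cube of cells $R$ and every cell $z$:
$$\tfrac12a|R|\le N_R\le2a|R|,\qquad\Big|\sum_{i\in S,\,X_i\in R}W_i-a\int_Rb\Big|\le C\sqrt{a|R|\log a},\qquad|\bar y_z-(\Pi f)_z|\le\frac{\beta h}4 .$$
The subsample consists of $a$ i.i.d. observations, and there are at most $2a$ such cubes. Bernstein's inequality and (3) show that it is good with probability at least $1-a^{-10}$. For the last condition, the deviation is $O(\sqrt{\log a/(ah^d)})=o(h)$.

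If the subsample is not good, we output the tree with one leaf.

**Step 4: the tree.** The edges of the lattice split into $2d$ matchings, according to their direction $j$ and the parity of $z_j$. On a good subsample, the tree picks one of $2d+1$ modes, each with probability $\lambda$.

*Merging modes.* There is one such mode for each matching. For each edge $e$ of the matching, merge its two cells with a probability $\theta_e$ chosen below. The result is a recursive partition, obtained by cutting direction $j$ last. It has at most $m^d$ leaves.

*Steering mode.* Select a random set of blocks that contains each $Q$ with probability $p_Q/\lambda$. Use $T_Q$ on the selected blocks and the grid cells elsewhere. In part 1, this mode simply outputs $\bar y$.

The selection can be made so that its total volume is always $O(h^2)$. To see this, consider the polytope of vectors $\pi$ with entries in $[0,1]$ and $\sum_Q\pi_Q|Q|\le\sum_Qp_Q|Q|/\lambda$. Each vertex has at most one fractional entry. So $(p_Q/\lambda)_Q$ is a mixture of $0/1$ vectors that exceed this volume bound by at most $\max_Q|Q|$, and (9) applies.

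The selected blocks then contain $O(ah^2)$ points of $S$. The tree has $O(m^d+ah^2)$ leaves, which is $O(ah^2)$ by (3).

*Choice of the merging probabilities.* Consider an edge $e=(z,z')$ with $z'=z+e_j$. Merging its cells raises the prediction on $z$ by $\Gamma_e/N_z$ and lowers the prediction on $z'$ by $\Gamma_e/N_{z'}$, where
$$\Gamma_e=\frac{N_zN_{z'}}{N_z+N_{z'}}(\bar y_{z'}-\bar y_z)\ \ge\ \frac{ah^d}4\cdot\frac{\beta h}2 .$$
Here we used goodness and $(\Pi f)_{z'}-(\Pi f)_z\ge\beta h$. Thus any flux satisfying
$$0\le\phi_e\le\lambda\beta ah^{d+1}/8=2^d\kappa\,ah^{d+1} \tag{11}$$
defines valid probabilities $\theta_e=\phi_e/(\lambda\Gamma_e)$. With these, the merges change the expected prediction on cell $z$ by $\operatorname{div}\phi(z)/N_z$.

Let $\phi_e^0$ be $\kappa ah^2$ times the area of the face shared by the two cells of $e$. Then
$$\kappa ah^{d+1}\le\phi_e^0\le2^{d-1}\kappa ah^{d+1},\qquad\operatorname{div}\phi^0(z)=a\int_zb .$$
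Next, let
$$\eta(z)=\sum_{i\in S,\,X_i\in z}(W_i+\zeta_S)-a\int_zb .$$
This function sums to zero. Goodness for the whole cube gives $|\zeta_S|\le C\sqrt{\log a/a}$, so $N_R|\zeta_S|\le C\sqrt{a|R|\log a}$ for every dyadic cube $R$. Since $|R|\le(2h)^d\,\#R$, Lemma 6.3 applies with $A=C\sqrt{ah^d\log a}$. It gives a flux $\phi^1$ with $\operatorname{div}\phi^1=\eta$ and
$$\max|\phi^1|\le C\sqrt{ah^d\log^3a}\le\kappa ah^{d+1},$$
where the last inequality is (3) with $C_0$ large.

The flux $\phi=\phi^0+\phi^1$ satisfies (11), and we use it to define the $\theta_e$. On cell $z$, the change it produces is
$$\frac{\operatorname{div}\phi(z)}{N_z}=(1-p)(\Pi f-\bar y)+b+\zeta_S .$$

**Step 5: the error.** Add this change, and the change made by the steering mode, to $\bar y$. On a good subsample the noisy cell averages cancel, leaving
$$\mathbb E[T\mid\mathcal D,S,u]=(1-p)\Pi f+b+\zeta_S+\sum_Qp_Q\,\mathbb E[T_Q\mid\mathcal D,S,u]\,\mathbf 1_Q. \tag{12}$$
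On every subsample, both sides of (12) are bounded by $C(1+\max_{i\in S}|Y_i|)$. Their difference therefore has expected squared norm $O(a^{-4})$.

Average (12) over $S$ and use $p_Qg_Q=p_Q\Pi f+r$. In part 2 this gives
$$\mathbb E[T\mid\mathcal D,u]=\Pi_uf+b_u+r+\xi_u,$$
where $\xi_u$ is the sum of three terms:

- The term $\mathbb E[\zeta_S\mid\mathcal D,u]=-\frac1n\sum_{i\le n}W_i$ has second moment $O(1/n)$.
- The term $\sum_Qp_Q(F_Q-g_Q)\mathbf 1_Q$ has expected squared norm $O(Hv)$, by (9), (10) and the disjointness of the blocks.
- The contribution of subsamples that are not good has expected squared norm $O(a^{-4})$, which is $O(1/n)$ under Condition 2.2.

Now average over $u$. By the definition of $r$, we get $F=f+\mathbb E_u\xi_u$. Jensen's inequality proves part 2.

In part 1, the same computation with $p\equiv0$ gives $F=f-r+\mathbb E_u\xi_u$, where $\xi_u$ consists of the first and third terms. Then $\mathbb E\|\xi_u\|_2^2=O(1/a)$, which is $O(h^4)$ by (3) and $d\ge2$. The claim follows from (8). ∎

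## D Proofs of the Main Results

**Proof of Lemma 2.3.** For fixed data, a forest is determined by a distribution over partitions for each of the finitely many sets $S$. Consider the choices in which every distribution has finite support, rational probabilities and rational thresholds. They form a countable list, which gives forests $F^{(1)},F^{(2)},\dots$.

For every data set, this list is dense in $L^2$ among all $(a,k)$-forests. Indeed, moving each threshold slightly to the right changes the leaf of no sample point, and it changes the tree arbitrarily little in $L^2$. Also, every mixture of trees lies in the closed convex hull of those trees.

Let $\hat F$ be the first member of the list whose distance to $\hat g$ is within $1/n$ of the infimum. This choice is measurable, so it defines a splitting rule. It satisfies $\|\hat F-\hat g\|_p\le\|F-\hat g\|_p+1/n$ for every $F$, and the triangle inequality finishes the proof. ∎

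**Proof of Theorem 3.1.** The lower bounds are Corollary 4.2. For the upper bounds, take the largest $J$ with $2^{Jd}\le k$, so that $h=\Theta(k^{-1/d})$. If $h>h_0$, then $k$ is bounded and the one-leaf tree suffices. Otherwise, $k\le k_-$ with $c$ small implies (3), and part 1 of Theorem 6.4 applies. ∎

**Proof of Theorem 3.2.** Take the largest $J$ for which (3) holds. Then $h=\Theta((\log^3a/a)^{1/(d+2)})$. The forest in part 2 of Theorem 6.4 has $O(ah^2)$ leaves per tree, which is at most $k_+$ for $C$ large. Its squared error is $O(1/n+h^{2/d}v)$, and $h^{2/d}v=O(a^{-1-1/(d(d+2))})$. ∎

**Proof of Theorem 3.3.** We use $k=2a$. Standard piecewise polynomial series estimators attain the stated rates on both classes. By Lemma 2.3, it suffices to bound $\mathcal E_2(a,2a)$ by the same rates, uniformly over each class.

Divide the cube into equal cubes $Q$ of side $\ell$, and let $t_Q$ be the value of $f$ at the lower corner of $Q$. We apply Lemma 6.2 on each $Q$. The resulting trees have at most $a+(d+1)\ell^{-d}$ leaves, which is at most $2a$ for both choices of $\ell$ below.

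For the Hölder class, take $\ell=\Theta(n^{-1/(2s+d)})$, so that $\ell^d\ge v$. Let $g$ be the Taylor polynomial of $f$ at the lower corner of $Q$, of the largest degree less than $s$. Then $|g-f|=O(\ell^s)$ on $Q$. By (2), we may take $\delta=O(\ell^{\min(s,1)})$. Since $v=O(\log^4n/n)$, we have $\delta^2v=O(1/n)$. The total squared error is
$$O\big(\ell^{2s}+\ell^{-d}/n\big)=O(n^{-2s/(2s+d)}).$$

For the additive class, take $g=f$. Its components are Lipschitz, so $f-t_Q$ has variation $O(\ell)$ on $Q$. Choose $\ell$ to be a constant small enough that $\delta\le\Delta$. The total squared error is $O(\log^4n/n)$, which is smaller than the stated rate. ∎

**Remark D.1 (Empty Leaves).** In the constructions of Appendices B and C, and in the proof of Theorem 3.3, a tree has an empty leaf only if one of $O(a)$ boxes contains no point of $S$. These boxes have volume at least $v$ and are chosen independently of the data. The event therefore has probability $O(ae^{-\log^2a})$, and replacing such trees by the one-leaf tree changes none of the bounds. The proof of Lemma 2.3 is unchanged if the list is restricted to forests without empty leaves. Hence all the upper bounds hold when every leaf is required to contain a point of $S$.
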